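# Exact Finite-Sample Inference for Causal Mediation Analysis under Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediators and confounders are often latent and are seen only through noisy surrogates. Existing intervals for direct and indirect effects in this setting are asymptotic. They require informative surrogates, and their normal approximation fails near the point of no mediation. We construct randomized confidence sets whose coverage equals the nominal level exactly in finite samples. This holds for every distribution of bounded data, every effect size, and every number and strength of surrogates, provided that the surrogates form two groups with uncorrelated errors. Exactness costs nothing to first order. When the factors are pervasive and the number of surrogates diverges at any rate, the set agrees asymptotically with the Wald interval based on the true factors. At the point of no mediation it shrinks at the optimal rate $1/n$. These results follow from a general theorem: every polynomial restriction on bounded moments admits an exactly uniform $p$-value that is asymptotically equivalent to the Wald $p$-value at regular points.

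**Keywords:** Mediation Analysis; Latent Factor Models; Similar Tests; Weak Identification; Stein's Method

## 1 Introduction

Mediation analysis splits a treatment effect into a part transmitted by intermediate variables and a remainder (Robins and Greenland, 1992; Imai et al., 2010). In genomic studies the mediators, and often the confounders, are latent processes reflected in many noisy measurements. Yadav, Bo, Ghassami and Mukherjee (2026) study this problem under linear structural equations and a factor model. Their FARMA procedure regresses on projections of the surrogates, in the manner of Fan and Liao (2022). Its estimate of the cross-world mean is asymptotically normal with the oracle variance when the factors are pervasive and the numbers $p,q$ of surrogates grow faster than the sample size $n$. Bo et al. (2026) consider nonlinear representations.

Three obstacles separate such a limit theorem from a reliable interval for the indirect effect. First, this effect is an inner product of two coefficient vectors, so its first-order variance vanishes when both do. Near that point Wald intervals can undercover, and valid procedures are usually conservative (Bei and Navjeevan, 2026). Tests of exact size have been constructed for the hypothesis that a product of two scalars is zero, in the Gaussian limit experiment (Miles and Chambaz, 2021; van Garderen and van Giersbergen, 2020). Second, weak loadings make the effects weakly identified, which invalidates Wald intervals (Gleser and Hwang, 1987; Dufour, 1997). Third, a limit theorem gives no guarantee at the sample size at hand.

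We therefore ask whether coverage can equal $1-\alpha$ exactly, whatever the distribution, loadings and effects, without lengthening the interval in large samples. We show that it can. The paper makes three contributions.

**Identification.** Each natural effect $\theta$ satisfies an equation $\Pi-\theta\Delta=0$, where $\Pi$ and $\Delta$ are polynomials in observable moments. The equation is exact at finite $p,q$ and needs no rank condition on the loadings.

**Exact inference.** For any polynomial restriction on bounded moments we construct an exactly uniform $p$-value. Stein's method expresses the size error of a smoothed Wald test as the expectation of a remainder. That remainder can be computed from the data, and we subtract it. The main work is to prove that the corrected quantity is still a rejection probability, on every sample and at all levels simultaneously.

**Length.** Inverting the $p$-value gives the oracle Wald interval to first order whenever the oracle standard error dominates $1/n$. Otherwise it gives an interval of length $O_p(1/n)$, which is optimal. No relation between $p,q$ and $n$ is required.

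Section 2 states the model and Section 3 the polynomial equation. Section 4 gives the algorithm, Section 5 the main results, and Section 6 concludes. The appendices contain the proofs and a comparison with earlier work.

## 2 Model Setting

We observe a treatment $A\in\{0,1\}$, an outcome $Y$, and surrogates $X\in\mathbb R^p$ and $M\in\mathbb R^q$. The covariates $\mathbf f_X\in\mathbb R^{\bar p}$ and mediators $\mathbf f_M\in\mathbb R^{\bar q}$ are latent. We use the equations of Yadav et al. (2026), with unknown intercepts added to the measurement model:

$$
\mathbf f_M^{(a)}=\delta_a+\mathbf B_a\mathbf f_X+\mathbf u_{XM,a},\qquad 
Y^{(a,f_M)}=\alpha_a+\beta_a^\top\mathbf f_X+\gamma_a^\top f_M+\epsilon_a,
$$

$$
X=\mu_X+\mathbf\Gamma_X\mathbf f_X+\mathbf u_X,\qquad M=\mu_M+\mathbf\Gamma_M\mathbf f_M+\mathbf u_M .
$$

Here $\mathbf f_M=\mathbf f_M^{(A)}$, $Y=Y^{(A,\mathbf f_M)}$, and all variables have finite second moments. Write $\mathbf f=(1,\mathbf f_X^\top,\mathbf f_M^\top)^\top$ and $\mathbf f_{X1}=(1,\mathbf f_X^\top)^\top$. With $1_a=1(A=a)$, let $\Omega_a=\mathbb E[1_a\mathbf f\mathbf f^\top]$ and $\Omega_{Xa}=\mathbb E[1_a\mathbf f_{X1}\mathbf f_{X1}^\top]$.

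**Assumption 2.1 (Structural errors).** For $a\in\{0,1\}$, $\mathbb E[\mathbf u_{XM,a}\mid\mathbf f_X,A]=0$, $\mathbb E[\epsilon_a\mid\mathbf f,A]=0$, and $\Omega_a$ is positive definite.

Put $b_a=(\alpha_a,\beta_a^\top,\gamma_a^\top)^\top$ and $\bar{\mathbf f}^{(a)}=\mathbb E(1,\mathbf f_X^\top,\mathbf f_M^{(a)\top})^\top$. Then

$$
\theta_{aa'}:=\mathbb E\big[Y^{(a,\mathbf f_M^{(a')})}\big]=b_a^\top\bar{\mathbf f}^{(a')} .
$$

The natural direct and indirect effects are

$$
\theta_{\rm NDE}=\theta_{10}-\theta_{00},\qquad 
\theta_{\rm NIE}=\theta_{11}-\theta_{10}=\gamma_1^\top d,\qquad d=\mathbb E\big[\mathbf f_M^{(1)}-\mathbf f_M^{(0)}\big].
$$

The target $\theta$ is any one of $\theta_{aa'}$, $\theta_{\rm NDE}$, $\theta_{\rm NIE}$ and the total effect.

Split $X$ into known halves $X_{[1]},X_{[2]}$ of sizes $p_1,p_2$, and split $M$ into halves of sizes $q_1,q_2$. Let $\mathbf u_{[l]}$ stack the errors of $X_{[l]}$ and $M_{[l]}$.

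**Assumption 2.2 (Surrogates).** (i) $\mathbb E[\mathbf u_{[l]}\mid\mathbf f,A,Y]=0$ for $l=1,2$. (ii) $\mathbb E[\mathbf u_{[2]}\mathbf u_{[1]}^\top\mid A]=0$.

**Assumption 2.3 (Sampling and range).** The $n_0+n$ observations are i.i.d. Every coordinate of $(X,M,Y)$ lies in $[-1,1]$, and $|\theta|\le\Theta-1$ for a known $\Theta$.

These conditions allow heteroskedastic errors, discrete surrogates, zero loadings and arbitrary dependence within each half. They are stronger than those of Yadav et al. in two respects. The first is Assumption 2.2(ii), which supplies point identification at finite $p,q$; Corollary 5.3 covers its failure. The second is the bounded range. Methylation ratios and cognitive scores satisfy it after rescaling, and $\Theta=3$ suffices when the potential outcomes share the range of $Y$.

**Notations.** We write $P\omega=\int\omega\,dP$ and $\langle r\rangle=(1+r^2)^{1/2}$. The variable $\zeta$ is standard normal, with quantiles $z_\nu$. The letters $c,C$ denote positive constants that may change between lines.

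## 3 Identification

Choose working dimensions $\tilde p\ge\bar p$ and $\tilde q\ge\bar q$. For $l=1,2$, let $\mathbf V_{X,l}\in\mathbb R^{p_l\times\tilde p}$ and $\mathbf V_{M,l}\in\mathbb R^{q_l\times\tilde q}$ have orthonormal columns, and set

$$
Q_l=\begin{pmatrix}1\\ p_l^{-1/2}\mathbf V_{X,l}^\top X_{[l]}\end{pmatrix},\qquad 
L_l=\begin{pmatrix}Q_l\\ q_l^{-1/2}\mathbf V_{M,l}^\top M_{[l]}\end{pmatrix}.
$$

All entries of these vectors lie in $[-1,1]$. We use the second half as an instrument for the first, a classical device in latent variable models (Bollen, 1996). Define

$$
\mathbf J_a=\mathbb E[1_aL_2L_1^\top],\quad \mathbf J_a^{QL}=\mathbb E[1_aQ_2L_1^\top],\quad 
\mathbf J_a^{QQ}=\mathbb E[1_aQ_2Q_1^\top],\quad \mathbf j_a=\mathbb E[1_aL_2Y],
$$

and consider

$$
\mathbb E[Q_1]^\top\big(\mathbf J_{a'}^{QQ}\big)^{-1}\mathbf J_{a'}^{QL}\,\mathbf J_a^{-1}\mathbf j_a .\tag{1}
$$

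Let $\Delta=\prod_{a=0}^1\det\mathbf J_a\det\mathbf J_a^{QQ}$. By Cramer's rule, $\Delta$ times (1) is a polynomial $\Pi_{aa'}$ in the moments. Let $\Pi$ be the combination of the $\Pi_{aa'}$ that corresponds to $\theta$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, $\Pi-\theta\Delta=0$ for all loadings and all such projections.

Both polynomials have degree at most $m=4\tilde p+2\tilde q+5$. A product of moments is the expectation of a product over independent observations. Hence, after dividing $\Pi$ and $\Delta$ by a common known constant, we have

$$
\Pi(P)=\int h_\Pi\,dP^m,\qquad \Delta(P)=\int h_\Delta\,dP^m
$$

for known symmetric kernels bounded by one, where $P$ is the law of one observation. We call any functional of this form a *polynomial functional*.

## 4 Algorithm for Exact Inference

We first treat an arbitrary polynomial functional on an arbitrary sample space. Let $h$ be a symmetric measurable kernel of order $m$ with $|h|\le1$. Define the functional, its influence function and its first-order variance by

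$$
F(P)=\int h\,dP^m,\qquad \psi_P(o)=m\Big\{\int h(o,\cdot)\,dP^{m-1}-F(P)\Big\},\qquad V(P)=P\psi_P^2 .
$$

For a level $\nu\in(0,1)$ and a bandwidth $\eta\in(0,1]$, let

$$
\Psi_\eta(x)=\frac12+\frac1\pi\arctan\frac{\sinh x}{\eta},\qquad 
\varphi_{\nu,\eta}(r)=\Psi_\eta(\operatorname{arsinh}r-y),
$$

where $y=y(\nu,\eta)$ is the unique solution of $\mathbb E\varphi_{\nu,\eta}(\zeta)=\nu$. This is a smooth version of the test $1(r>z_{1-\nu})$. Its slow approach to 0 and 1 leaves room for a correction. Its Stein transform is

$$
G_{\nu,\eta}(r)=\int_0^1\mathbb E\,\varphi_{\nu,\eta}'\big(ur+\sqrt{1-u^2}\,\zeta\big)\,du .
$$

For $w\in\mathbb R$ and $v\ge n^{-2}$, set

$$
s=\sqrt v,\qquad r=w/s,\qquad \eta=(ns)^{-1/6},\qquad g_\nu(w,v)=G_{\nu,\eta}(r)/s.\tag{2}
$$

Let $P_n$ be the empirical law of the observations $O_1,\dots,O_n$. For an $m$-element subset $I$, let $P_{-I}$ be the empirical law of the remaining observations, and let $h_I$ be the kernel evaluated at those in $I$. The symbol $\mathbb A$ denotes the average over all such $I$.

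**Algorithm 1 (Exact $p$-value for $F(P)=0$).** The input is a constant $K$.

*Step 1.* Put $\tau=K/n$. Draw $Z\sim N(0,1)$ and $U\sim{\rm Unif}(0,1)$, independently of each other and of the data.

*Step 2.* Compute $w=F(P_n)+\tau Z$ and $v=V(P_n)/n+\tau^2$. Compute $w_I,v_I$ by the same formulas with $P_{-I}$ in place of $P_n$.

*Step 3.* For $\nu\in(0,1)$, form

$$
\phi_\nu=\nu+\mathbb A\big[h_I\,g_\nu(w_I,v_I)\big]+\tau Z\,g_\nu(w,v)-\tau^2\partial_wg_\nu(w,v).\tag{3}
$$

*Return* the solution $\widehat{\mathsf p}$ of $\phi_{\widehat{\mathsf p}}=U$.

Under the null hypothesis, everything added to $\nu$ in (3) has mean zero. We will show that $\phi_\nu$ is nevertheless close to the smoothed Wald test $\varphi_{\nu,\eta}(w/\sqrt v)$ on every sample.

**Algorithm 2 (Confidence set for a mediation effect).**

*Step 1.* On a training fold of size $n_0$, compute the sample covariance matrix of each of the four halves. Take $\mathbf V_{X,l}$ and $\mathbf V_{M,l}$ to be their leading eigenvectors.

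*Step 2.* Form the kernels $h_\Pi,h_\Delta$ of Section 3.

*Step 3.* For $|t|\le\Theta$, apply Algorithm 1 to the other $n$ observations with kernel $h_t=(h_\Pi-th_\Delta)/(1+\Theta)$. Use the same $(Z,U)$ for every $t$, and call the result $\widehat{\mathsf p}(t)$.

*Return* $\widehat C_\alpha=\{t\in[-\Theta,\Theta]:\alpha/2\le\widehat{\mathsf p}(t)\le1-\alpha/2\}$.

## 5 Theoretical Analysis

Our first result concerns Algorithm 1 and places no condition on the distribution.

**Theorem 5.1 (Exact $p$-values).** For every $m$ there is a constant $K_0(m)$ such that the following holds for all $K\ge K_0(m)$, all $n\ge2m$ and all kernels of order $m$ bounded by one.

(i) For every sample and every value of $Z$, the map $\nu\mapsto\phi_\nu$ is an increasing bijection of $(0,1)$. With $\varphi=\varphi_{\nu,\eta}(r)$ as in (2),

$$
|\phi_\nu-\varphi|\le\tfrac12\min(\varphi,1-\varphi).\tag{4}
$$

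(ii) For i.i.d. observations from any law $P$, and every $\nu\in(0,1)$,

$$
\Pr(\widehat{\mathsf p}\le\nu)=\nu+c_\nu(P)F(P),\qquad 0<c_\nu(P)\le\sqrt{\pi/2}\;n/K.\tag{5}
$$

In particular, $\widehat{\mathsf p}$ is exactly uniform whenever $F(P)=0$.

Equation (5) also shows that the one-sided tests are unbiased. It does not distinguish between laws with $V(P)>0$ and laws with $V(P)=0$, so singular points need no separate treatment. From now on $K\ge K_0(m)$ is fixed.

**Theorem 5.2 (Exact coverage).** Suppose Assumptions 2.1–2.3 hold, $\tilde p\ge\bar p$, $\tilde q\ge\bar q$ and $n\ge2m$. Then

$$
\Pr(\theta\in\widehat C_\alpha)=1-\alpha\qquad\text{for every }\alpha\in(0,1).
$$

For example, the $p$-value for $\theta_{\rm NIE}=0$ is uniform on the entire composite null. This includes $\gamma_1=d=0$, and it includes several active pathways that cancel.

**Corollary 5.3 (Correlated halves).** In Theorem 5.2, replace Assumption 2.2(ii) by a bound on the operator norms of ${\rm Cov}(\mathbf u_X)$ and ${\rm Cov}(\mathbf u_M)$. Then the coverage differs from $1-\alpha$ by at most $Cn/(p\wedge q)$, where $C$ depends only on that bound and on $m$.

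This error vanishes under the growth condition of Yadav et al., uniformly over loadings and effect sizes.

Exact coverage alone can be obtained by ignoring the data, so the next result is essential. It applies to any ratio of polynomial functionals.

**Theorem 5.4 (Length).** Fix $m,\Theta$ and $\alpha$. Consider any sequence of laws $P$ and kernels $h_\Pi,h_\Delta$ of order $m$, bounded by one, such that $|\Delta(P)|\ge c$ and $\theta=\Pi(P)/\Delta(P)$ satisfies $|\theta|\le\Theta-1$. Let $\hat\theta=\Pi(P_n)/\Delta(P_n)$, and let $\sigma^2$ be the variance of the influence function of $\Pi/\Delta$ at $P$.

(i) With probability tending to one, $\widehat C_\alpha$ is a nonempty interval. Moreover,

$$
\sup_{t\in\widehat C_\alpha}|t-\theta|=O_p\big(\sigma n^{-1/2}+n^{-1}\big).
$$

(ii) If $\sqrt n\,\sigma\to\infty$, its endpoints are $\hat\theta\pm z_{1-\alpha/2}\,\sigma n^{-1/2}+o_p(\sigma n^{-1/2})$.

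Theorem 5.4 covers fixed $p$ and $q$. To compare with an analyst who observes the factors, we add the usual strength conditions.

**Assumption 5.5 (Pervasive factors).** The dimensions $\bar p,\bar q$ are fixed, and the following hold.

(i) $\|\mathbf f\|\le C$, $\Omega_a\succeq cI$, ${\rm Var}(\epsilon_a\mid\mathbf f,A=a)\ge c$ and ${\rm Cov}(\mathbf u_{XM,a}\mid\mathbf f_X,A=a)\succeq cI$.

(ii) The operator norms of ${\rm Cov}(\mathbf u_X)$ and ${\rm Cov}(\mathbf u_M)$ are at most $C$.

(iii) If one of the four halves has $k$ coordinates and loading matrix $\mathbf\Gamma$, then $cI\preceq\mathbf\Gamma^\top\mathbf\Gamma/k\preceq CI$.

Let $\hat\theta^{\rm or}$ be obtained from (1) with sample moments and $L_1=L_2=\mathbf f$. This is the two-stage regression estimator with the true factors. Let $\sigma_{\rm or}^2$ be the variance of its influence function.

Unknown dimensions can be chosen on the training fold. Let $\tilde p$ be the number of eigenvalues of the sample covariance of $p_1^{-1/2}X_{[1]}$ that exceed $(n_0\wedge p\wedge q)^{-1/4}$, capped at a fixed upper bound for $\bar p$. Define $\tilde q$ likewise.

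**Theorem 5.6 (Oracle length).** Suppose Assumptions 2.1–2.3 and 5.5 hold, and the working dimensions are either the true ones or chosen by this rule. Let $n,n_0,p,q\to\infty$ at arbitrary relative rates.

(i) The conclusions of Theorem 5.4 hold with $(\hat\theta^{\rm or},\sigma_{\rm or})$ in place of $(\hat\theta,\sigma)$.

(ii) For the indirect effect, $\sigma_{\rm or}\asymp\|\gamma_1\|+\|d\|$. For the other targets, $\sigma_{\rm or}\asymp1$.

(iii) With selected dimensions, the coverage is $1-\alpha+O(e^{-cn_0})$.

Taking $n_0=o(n)$ makes the cost of the training fold negligible. The order of the length cannot be improved, even if conservative coverage is allowed.

**Proposition 5.7 (Lower bound).** Let $\alpha<1/2$. There is a family satisfying Assumptions 2.1–2.3 and 5.5, indexed by scalars $(d,\gamma_1)\in[0,1/2]^2$, with the following property. Take any confidence set for $\theta_{\rm NIE}$ with coverage at least $1-\alpha$ on the family; it may be randomized and may use the true factors. At every $(d,\gamma_1)\in[0,1/4]^2$, with $n$ observations, its diameter is at least $c\{(d+\gamma_1)n^{-1/2}+n^{-1}\}$ with probability at least $(1-2\alpha)/2$.

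**Remark 5.8 (Overestimated dimensions).** If a working dimension exceeds the true one, then $\Pi=\Delta=0$. Coverage stays exact, but the set is uninformative. This reflects the scope of Theorem 5.2, which must also hold when an additional factor is present with zero loadings. Theorem 5.6(iii) recovers oracle length at an exponentially small cost in coverage.

**Remark 5.9 (Removing the randomization).** Fix $\alpha'<\alpha$ and let $\pi(t)=\Pr(t\notin\widehat C_{\alpha'}\mid\text{data})$. Since $\mathbb E\pi(\theta)=\alpha'$, Markov's inequality shows that the nonrandomized set $\{t:\pi(t)<\alpha'/\alpha\}$ has finite-sample coverage at least $1-\alpha$. In the regime of Theorem 5.4(ii), its endpoints have the same expansion with $\alpha'$ in place of $\alpha$. Indeed, $\pi$ tends to zero uniformly inside any slightly shortened Wald interval and to one outside any slightly lengthened one.

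## 6 Conclusion and Future Work

For bounded data, direct and indirect effects through latent factors admit confidence sets with exact finite-sample coverage and oracle first-order length. Theorems 5.1 and 5.4 apply equally to other ratios of polynomials in moments. Examples are regression coefficients under arbitrary heteroskedasticity, just-identified instrumental variable coefficients, and the nonparametric mediation formula with finitely supported covariates and mediators.

The construction establishes what is attainable and is not yet a practical method. We have not evaluated $K_0(m)$, and the value implied by the proof is large. Formula (3) also averages over $\binom nm$ subsets. Sharper constants and faster evaluation are the main open problems.

Both structural requirements of Theorem 5.1 have a reason. Without a restriction such as boundedness, useful finite-sample inference is impossible even for a mean (Bahadur and Savage, 1956). On a finite sample space every power function is a polynomial in $P$, so a test of exact size has constant power unless the null lies in an algebraic hypersurface. Nonlinear structural models will therefore generally call for approximate coverage.

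## Appendix A. Notation and Supporting Results

The three lemmas in this appendix hold for every sample. Their constants depend only on $m$, and in particular not on $K$. Write

$$
\kappa_\eta(x)=\Psi_\eta'(x)=\frac{\eta\cosh x}{\pi(\eta^2+\sinh^2x)},\qquad 
\kappa^*(r)=\kappa_\eta(\operatorname{arsinh}r-y),\qquad \rho=\mathbb E\kappa^*(\zeta).
$$

Implicit differentiation gives $\partial_\nu y=-1/\rho$. Therefore

$$
\varphi'=\kappa^*/\langle r\rangle,\qquad \partial_\nu\varphi=\kappa^*/\rho.\tag{6}
$$

**Lemma A.1 (The Stein transform).**

(i) $rG-G'=\varphi-\nu$ and $0<G\le\sqrt{\pi/2}$. For fixed $\eta$ and $r$, each of $\varphi-\nu$, $G$ and $G'$ tends to zero as $\nu\to0$ or $\nu\to1$.

(ii) With the notation (2),

$$
|\partial_w^j\partial_v^kg_\nu|\le C\eta^{-2-j-k}s^{-1-j-2k}\langle r\rangle^{-j}\kappa^*\qquad(j+k\le3),\tag{7}
$$

$$
|\partial_w^j\partial_v^k\partial_\nu g_\nu|\le C\eta^{-3-j-k}s^{-1-j-2k}\kappa^*/\rho\qquad(j+k\le2).\tag{8}
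$$

(iii) Fix $C_1$ and suppose $n^2v\ge2\max(1,C_1)$. On the box

$$
\mathcal B=\{(w',v'):|w'-w|\le C_1/n,\ |v'-v|\le C_1/n^2\},
$$

each of $s,\eta,\langle r\rangle,\kappa^*,\rho$ varies by at most a factor depending only on $C_1$.

*Proof.* (i) Put $R_u=ur+\sqrt{1-u^2}\,\zeta$. Gaussian integration by parts gives

$$
\partial_u\mathbb E\varphi(R_u)=r\,\mathbb E\varphi'(R_u)-u\,\mathbb E\varphi''(R_u).
$$

Integrating over $u\in[0,1]$ gives the differential equation. Since $\varphi'$ is positive and bounded, so is $G$. Hence

$$
G(r)=e^{r^2/2}\int_r^\infty(\varphi-\nu)e^{-x^2/2}dx=-e^{r^2/2}\int_{-\infty}^r(\varphi-\nu)e^{-x^2/2}dx .
$$

Using the first form for $r\ge0$ and the second for $r\le0$ gives $G\le\sqrt{\pi/2}$. As $\nu\to0$ or $1$, we have $y\to+\infty$ or $-\infty$, so $\varphi-\nu\to0$ and $\varphi'\to0$ pointwise. Dominated convergence gives $G\to0$, and the equation then gives $G'\to0$.

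(ii) **Step 1: the density.** Since $\eta^2\cosh^2x\le\eta^2+\sinh^2x\le\cosh^2x$,

$$
\frac{\eta}{\pi\cosh x}\le\kappa_\eta(x)\le\frac1{\pi\eta\cosh x},\qquad 
\kappa_\eta(x')\le\eta^{-2}e^{|x'-x|}\kappa_\eta(x).\tag{9}
$$

Let $D=\eta\partial_\eta$ and $\varpi=\sinh x+i\eta$, so that

$$
\log\kappa_\eta=\log(\eta\cosh x/\pi)-2\,{\rm Re}\log\varpi .
$$

For $j,k\ge1$ we have $|\partial_x^j\varpi|\le\cosh x\le|\varpi|/\eta$ and $|D^k\varpi|=\eta\le|\varpi|$, and mixed derivatives vanish. Consequently, for all bounded orders,

$$
|\partial_x^jD^k\kappa_\eta|\le C\eta^{-j}\kappa_\eta.\tag{10}
$$

**Step 2: holding the level fixed.** Direct calculation gives $D\Psi_\eta=-\kappa_\eta\tanh$. Thus the derivative $\eta\,d/d\eta$ at fixed $\nu$ is $\mathcal D=D+T\partial_y$, where

$$
T(y,\eta)=-\rho^{-1}\,\mathbb E\big[\kappa^*(\zeta)\tanh(\operatorname{arsinh}\zeta-y)\big],\qquad |T|\le1.
$$

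By (10), $|\partial_y^jD^k\rho|\le C\eta^{-j}\rho$ and $|\partial_y^jD^kT|\le C\eta^{-j}$. Also, the $j$th derivative of $\operatorname{arsinh}r$ is $O(\langle r\rangle^{-j})$ for $j\ge1$. Applying the chain rule to (6) gives

$$
|\partial_r^j\mathcal D^k\varphi'|\le C\eta^{-j-k}\frac{\kappa^*}{\langle r\rangle^{j+1}},\qquad 
|\partial_r^j\mathcal D^k\partial_\nu\varphi'|\le C\eta^{-1-j-k}\frac{\kappa^*}{\rho\langle r\rangle^{j+1}}.\tag{11}
$$

**Step 3: the transform.** The functions $\operatorname{arsinh}r$ and $\log\langle r\rangle$ are 1-Lipschitz, and

$$
e^{|\operatorname{arsinh}r-\operatorname{arsinh}(ur)|}\le2\langle r\rangle/\langle ur\rangle .
$$

With (9), this gives

$$
\kappa^*(R_u)\le2\eta^{-2}e^{|\zeta|}\frac{\langle r\rangle}{\langle ur\rangle}\kappa^*(r),\qquad 
\langle R_u\rangle^{-1}\le e^{|\zeta|}\langle ur\rangle^{-1}.
$$

Differentiate under the integral defining $G$ and use (11):

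$$
|\partial_r^j\mathcal D^kG(r)|\le C\eta^{-2-j-k}\kappa^*(r)\langle r\rangle\int_0^1\frac{u^j\,du}{\langle ur\rangle^{j+2}}
\le C\eta^{-2-j-k}\langle r\rangle^{-j}\kappa^*(r).
$$

The same bound holds for $\partial_\nu G$ with an additional factor $(\eta\rho)^{-1}$. On functions of $(r,\eta)$ we have $\partial_w=s^{-1}\partial_r$ and $2v\partial_v=-r\partial_r-\mathcal D/6$. This proves (7) and (8).

(iii) On $\mathcal B$, both $\operatorname{arsinh}r$ and $\log s$ vary by $O(1/(ns))=O(\eta^6)$. So does $y$, because $|T|\le1$. By (10), $\log\kappa^*$ and $\log\rho$ vary by $O(\eta^5)$. ∎

For the next two lemmas write $\psi=\psi_{P_n}$, $\hat V=V(P_n)$, $\delta w_I=w_I-w$ and $\delta v_I=v_I-v$. We take $K\ge1$, so that $\hat V\le ns^2$ and $ns\ge1$.

**Lemma A.2 (Leaving out $m$ observations).** Let $n\ge2m$. Let $\Phi$ be a polynomial functional whose order and kernel are bounded in terms of $m$. Let $\omega$ be its centered influence function at $P_n$, and put $\delta\Phi_I=\Phi(P_{-I})-\Phi(P_n)$. Then

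$$
|\delta\Phi_I|\le\frac Cn,\qquad 
\mathbb A[h_I\,\delta\Phi_I]=-\frac{P_n(\psi\omega)}n+O(n^{-2}),\qquad 
\mathbb A[\delta\Phi_I^2]\le C\Big(\frac{P_n\omega^2}{n^2}+\frac1{n^4}\Big).\tag{12}
$$

In particular, every $(w_I,v_I)$ lies in $\mathcal B$ for some $C_1=C_1(m)$, and

$$
\begin{gathered}
\mathbb A[h_I]=F(P_n)+O(n^{-1}),\qquad \mathbb A[h_I\,\delta w_I]=-\hat V/n+O(n^{-2}),\\
\mathbb A[h_I\,\delta v_I]=O(s^2/n),\qquad \mathbb A\big[\delta w_I^2/s^2+\delta v_I^2/s^4\big]\le C/n.
\end{gathered}\tag{13}
$$

*Proof.* The signed measure $P_{-I}-P_n=(n-m)^{-1}\sum_{i\in I}(P_n-\delta_{O_i})$ has total variation $O(1/n)$. Expanding the product measure gives

$$
\delta\Phi_I=-\frac1{n-m}\sum_{i\in I}\omega(O_i)+O(n^{-2}).
$$

This implies the first and third claims in (12).

Sampling $m$ indices with and without replacement gives laws within total variation $O(1/n)$. This proves the first claim in (13). Since $P_n\omega=0$, it also gives

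$$
\mathbb A\Big[h_I\sum_{i\in I}\omega(O_i)\Big]=P_n(\psi\omega)+O(1/n),
$$

which proves the second claim in (12).

Now apply (12) to $F$, for which $\omega=\psi$, and to $V$, which is a polynomial functional of order $2m$. Up to centering, the influence function of $V$ at $P_n$ is

$$
\psi(o)^2+2m(m-1)\int\psi(o')\,h(o,o',\cdot)\,dP_n(o')\,dP_n^{m-2},
$$

where the second term is absent if $m=1$. Since $|\psi|\le2m$, this influence function satisfies $P_n\omega^2\le C\hat V$. As $\delta v_I=\delta V_I/n$, we obtain

$$
|\mathbb A[h_I\,\delta v_I]|\le C\Big(\frac{\hat V}{n^2}+\frac1{n^3}\Big),\qquad 
\mathbb A[\delta w_I^2+n^2\delta v_I^2]\le C\Big(\frac{\hat V}{n^2}+\frac1{n^4}\Big).
$$

The remaining claims follow from $\hat V\le ns^2$ and $ns\ge1$. ∎

For a smooth function $g$, define the remainder

$$
\mathcal Rg=\mathbb A[h_I\,g(w_I,v_I)]-F(P_n)\,g(w,v)+\frac{\hat V}n\,\partial_wg(w,v).
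$$

**Lemma A.3 (Pathwise bound).** If $|\partial_w^j\partial_v^kg|\le\Lambda s^{-1-j-2k}$ on $\mathcal B$ for $j+k\le2$, then

$$
|\mathcal Rg|\le C\Lambda/(ns)=C\Lambda\eta^6 .
$$

*Proof.* Taylor's theorem gives

$$
\begin{aligned}
\mathcal Rg={}&\{\mathbb A[h_I]-F(P_n)\}g+\{\mathbb A[h_I\,\delta w_I]+\hat V/n\}\partial_wg+\mathbb A[h_I\,\delta v_I]\,\partial_vg\\
&+O\big(\Lambda s^{-1}\mathbb A[\delta w_I^2/s^2+\delta v_I^2/s^4]\big).
\end{aligned}
$$

By (13), the second term is $O(\Lambda/(ns)^2)$ and each of the others is $O(\Lambda/(ns))$. ∎

## Appendix B. Proofs of the Exactness Results

### B.1 Proof of Theorem 3.1

Write $L_l=\mathbf H_l\mathbf f+\mathbf e_l$, where $\mathbf e_l$ is linear in $\mathbf u_{[l]}$. The matrix $\mathbf H_l$ is block lower triangular. Let $\mathbf H_{Xl}$ be its leading block, which maps $\mathbf f_{X1}$ to the conditional mean of $Q_l$. Define $\mathbf C_a$ by $\mathbb E[\mathbf f\mid\mathbf f_X,A=a]=\mathbf C_a\mathbf f_{X1}$. Assumptions 2.1 and 2.2 give

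$$
\begin{gathered}
\mathbf J_a=\mathbf H_2\Omega_a\mathbf H_1^\top,\qquad \mathbf j_a=\mathbf H_2\Omega_ab_a,\qquad \mathbb EQ_1=\mathbf H_{X1}\mathbb E\mathbf f_{X1},\\
\mathbf J_a^{QQ}=\mathbf H_{X2}\Omega_{Xa}\mathbf H_{X1}^\top,\qquad 
\mathbf J_a^{QL}=\mathbf H_{X2}\Omega_{Xa}\mathbf C_a^\top\mathbf H_1^\top .
\end{gathered}\tag{14}
$$

If $\mathbf H_1$ and $\mathbf H_2$ are square and invertible, so are their leading blocks. Then (1) equals $(\mathbf C_{a'}\mathbb E\mathbf f_{X1})^\top b_a=\theta_{aa'}$.

Otherwise, because the working dimensions are at least the true ones, both $\mathbf J_0$ and $\mathbf J_1$ are singular. Then $\Delta=0$. Also $\Pi_{aa'}=0$, since it contains the factor $\det\mathbf J_{1-a}$. ∎

### B.2 Proof of Theorem 5.1

Lemma A.1(i) gives $wg_\nu-v\,\partial_wg_\nu=\varphi-\nu$. Substituting this into (3) yields the identity

$$
\phi_\nu=\varphi+\mathcal Rg_\nu.\tag{15}
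$$

Take $K^2\ge2\max(1,C_1)$. By (7), (8) and Lemma A.1(iii), Lemma A.3 applies to $\partial_\nu g_\nu$, $\partial_wg_\nu$ and $\partial_vg_\nu$. The constant $\Lambda$ is $C\eta^{-5}\kappa^*$ divided by $\rho$, $s\langle r\rangle$ and $s^2$, respectively. Hence, for some $C_2=C_2(m)$,

$$
|\mathcal R\partial_\nu g_\nu|\le C_2\eta\frac{\kappa^*}\rho,\qquad 
|\mathcal R\partial_wg_\nu|\le C_2\eta\frac{\kappa^*}{s\langle r\rangle},\qquad 
|\mathcal R\partial_vg_\nu|\le C_2\eta\frac{\kappa^*}{s^2}.\tag{16}
$$

Since $\eta\le K^{-1/6}$, we can choose $K_0(m)$ so that $C_2\eta\le1/2$ on every sample. Then (6), (15) and (16) give

$$
|\partial_\nu\phi_\nu-\partial_\nu\varphi|\le\tfrac12\,\partial_\nu\varphi ,
$$

so $\phi_\nu$ is strictly increasing in $\nu$. By Lemma A.1(i), both $\phi_\nu$ and $\varphi$ tend to 0 as $\nu\to0$ and to 1 as $\nu\to1$. Integrating the last inequality from either endpoint gives (4). This proves (i).

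By (i), $\Pr(\widehat{\mathsf p}\le\nu)=\Pr(U\le\phi_\nu)=\mathbb E\phi_\nu$. Given the data, $g_\nu(w,v)$ is a bounded function of $Z$ with bounded derivative $\tau\partial_wg_\nu$. Gaussian integration by parts shows that the last two terms of (3) together have mean zero. The pair $(w_I,v_I)$ is independent of the observations in $I$, so

$$
\mathbb E[h_I\,g_\nu(w_I,v_I)]=F(P)\,\mathbb E\,g_\nu(w_I,v_I).
$$

Finally, $0<g_\nu(w_I,v_I)\le\sqrt{\pi/2}/\tau$. This proves (5). ∎

### B.3 Proofs of Theorem 5.2 and Corollary 5.3

Condition on the training fold. By Theorem 3.1, the kernel $h_\theta$ has mean zero. By Theorem 5.1, $\widehat{\mathsf p}(\theta)$ is uniform. This proves Theorem 5.2.

Without Assumption 2.2(ii), the only change in (14) is that $\mathbf J_a$ and its blocks acquire the term $\mathbb E[1_a\mathbf e_2\mathbf e_1^\top]$. Since $\mathbb E\|\mathbf e_l\|^2\le C/(p\wedge q)$, this term has norm at most $C/(p\wedge q)$. The polynomial $\Pi-\theta\Delta$ vanishes when the term is removed, and polynomials are Lipschitz on bounded sets. The mean of $h_\theta$ is therefore at most $C/(p\wedge q)$ in absolute value. Apply (5) at $\nu=\alpha/2$ and $\nu=1-\alpha/2$. ∎

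## Appendix C. Asymptotic Analysis

### C.1 Proof of Theorem 5.4

A subscript $t$ refers to the kernel $h_t$. Put

$$
\ell=\sigma n^{-1/2}+n^{-1},\qquad \lambda=\frac{\Delta(P)}{1+\Theta},\qquad \hat\lambda=\frac{\Delta(P_n)}{1+\Theta}.
$$

Then $V_\theta(P)=\lambda^2\sigma^2$ and $\sigma\le C$.

**Step 1: the studentized statistic.** For bounded kernels, the usual second-moment bounds for $U$-statistics (Hoeffding, 1948) give, uniformly in $P$,

$$
F(P_n)=F(P)+P_n\psi_P+O_p(n^{-1}),\qquad P_n(\psi_{P_n}-\psi_P)^2=O_p(n^{-1}).
$$

Also $(P_n\psi_P^2)^{1/2}=V(P)^{1/2}+O_p(n^{-1/2})$, because ${\rm Var}(\psi_P^2)\le CV(P)$. It follows that

$$
\hat\lambda=\lambda+O_p(n^{-1/2}),\qquad \hat\theta-\theta=O_p(\ell),\qquad V_\theta(P_n)^{1/2}=|\lambda|\sigma+O_p(n^{-1/2}).
$$

The map $t\mapsto V_t(P_n)^{1/2}$ is Lipschitz. Hence, uniformly in $t$,

$$
w_t=\hat\lambda(\hat\theta-t)+\tau Z,\qquad 
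s_t=\frac{|\lambda|\sigma}{\sqrt n}+O_p(n^{-1})+O\Big(\frac{|t-\theta|}{\sqrt n}\Big),\qquad s_t\ge\frac Kn.\tag{17}
$$

**Step 2: localization.** If $\xi$ is standard Cauchy, then

$$
\varphi_{\nu,\eta}(r)=\Pr\{\operatorname{arsinh}r+\operatorname{arsinh}(\eta\xi)>y\}.\tag{18}
$$

Thus, for fixed $\nu$, the threshold $y$ is bounded over $\eta\in(0,1]$. Moreover, $\varphi$ tends to 1 as $r\to\infty$ and to 0 as $r\to-\infty$, uniformly in $\eta$.

Fix $\varepsilon>0$ and work on the event $\varepsilon\le U\le1-\varepsilon$. By (4) there is a constant $R$ such that $r_t>R$ implies $\widehat{\mathsf p}(t)<\alpha/2$, and $r_t<-R$ implies $\widehat{\mathsf p}(t)>1-\alpha/2$.

By (17), we can choose $R'$ so that, for large $n$ and with probability at least $1-\varepsilon$, we have $|r_t|>R$ whenever $|t-\theta|\ge R'\ell$, with opposite signs on the two sides of $\theta$. Then

$$
\widehat C_\alpha\subset\mathcal W:=[\theta-R'\ell,\ \theta+R'\ell].
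$$

By continuity, $\phi_{1/2}=U$ at some $t\in\mathcal W$, so the set is nonempty. Equation (17) also gives $\sup_{\mathcal W}|r_t|=O_p(1)$.

**Step 3: monotonicity on $\mathcal W$.** Dots denote derivatives in $t$, and a subscript $I$ on $g=g_\nu$ or its derivatives denotes evaluation at $(w_I,v_I)$. We have $\dot w=-\hat\lambda$ and $\dot v=2P_n(\psi\dot\psi)/n=O(s/\sqrt n)$. Differentiating (15) gives

$$
\dot\phi_\nu=\dot w\,(\partial_w\varphi+\mathcal R\partial_wg)+\dot v\,(\partial_v\varphi+\mathcal R\partial_vg)+E,
$$

where

$$
E=\mathbb A[\dot h_Ig_I]-\dot F(P_n)g+\dot v\,\partial_wg+\mathbb A[h_I\,\delta\dot w_I(\partial_wg)_I]+\mathbb A[h_I\,\delta\dot v_I(\partial_vg)_I].
$$

Apply (12) to the polynomial functionals $\dot F$ and $\dot V$, whose influence functions are bounded. This gives

$$
|\delta\dot w_I|\le Cs,\quad |\delta\dot v_I|\le Cs^2,\quad 
\mathbb A[h_I\,\delta\dot w_I]=O(s/\sqrt n),\quad \mathbb A[h_I\,\delta\dot v_I]=O(s^2/\sqrt n).
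$$

Also $\mathbb A[\dot h_I]=\dot F(P_n)+O(1/n)$, and (13) gives $\mathbb A[|\delta w_I|/s+|\delta v_I|/s^2]\le Cn^{-1/2}$.

By (7), replacing every evaluation at $(w_I,v_I)$ in $E$ by evaluation at $(w,v)$ costs $O(\eta^{-4}\kappa^*/(s\sqrt n))$. The terms that remain are of the same order. Since $s\le Cn^{-1/2}$, we have $\eta^{-4}\le Cn^{1/3}$.

Finally, $|\partial_v\varphi|\le C\kappa^*/s^2$, because $|r\varphi'|\le\kappa^*$ and $|\mathcal D\varphi|\le2\kappa^*$. Together with (16), these bounds give

$$
\dot\phi_\nu=\frac{\kappa^*}s\Big\{-\frac{\hat\lambda(1+\varrho)}{\langle r\rangle}+O(n^{-1/6})\Big\},\qquad|\varrho|\le\tfrac12 .
$$

With probability tending to one, $\phi_{\alpha/2}$ and $\phi_{1-\alpha/2}$ are therefore monotone on $\mathcal W$. Then $\widehat C_\alpha=\{t\in\mathcal W:\phi_{\alpha/2}\le U\le\phi_{1-\alpha/2}\}$ is an interval. As $\varepsilon$ was arbitrary, this proves (i).

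**Step 4: the endpoints.** If $\sqrt n\,\sigma\to\infty$, then (17) shows that, uniformly on $\mathcal W$,

$$
\eta_t=o_p(1),\qquad r_t={\rm sign}(\lambda)\sqrt n(\hat\theta-t)/\sigma+o_p(1).
$$

By (18), as $\eta\to0$ we have $y\to\operatorname{arsinh}z_{1-\nu}$, and $\varphi_{\nu,\eta}(r)\to1(r>z_{1-\nu})$ uniformly outside any neighborhood of $z_{1-\nu}$. By (4), the same holds for $\phi_\nu$. Hence, for every $\varepsilon>0$, with probability tending to one $\widehat C_\alpha$ lies between the two intervals $\hat\theta\pm(z_{1-\alpha/2}-\varepsilon)\sigma/\sqrt n$ and $\hat\theta\pm(z_{1-\alpha/2}+\varepsilon)\sigma/\sqrt n$. This proves (ii). ∎

### C.2 Proof of Theorem 5.6

**Step 1: the training fold.** Consider $X_{[1]}$; the other three halves are treated in the same way. Let $\Sigma$ and $\hat\Sigma$ be the population and sample covariances of $p_1^{-1/2}X_{[1]}$, a vector of norm at most one. The Frobenius norm of $\hat\Sigma-\Sigma$ has mean $O(n_0^{-1/2})$ and bounded differences $O(1/n_0)$. McDiarmid's inequality gives

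$$
\Pr\big(\|\hat\Sigma-\Sigma\|_F>Cn_0^{-1/2}+x\big)\le e^{-cn_0x^2}.
$$

The matrix $\Sigma$ is the sum of a matrix of rank $\bar p$, whose nonzero eigenvalues are at least $c$, and a positive semidefinite matrix of norm $O(1/p)$. By Weyl's inequality, the rule selects too few factors with probability $O(e^{-cn_0})$ and too many with probability $o(1)$. Theorem 5.2 holds conditionally on the training fold, so (iii) follows.

By the Davis–Kahan theorem, the projector onto the leading $\bar p$ eigenvectors is within $o_p(1)$ of the projector onto the loading space. The intercept column of $\mathbf H_l$ is bounded because $L_l$ and $\mathbf f$ are. Thus, with probability tending to one, $\mathbf H_l$ and $\mathbf H_l^{-1}$ are bounded, and (14) gives $|\Delta|\ge c$. Condition on such a training fold. Theorem 5.4 applies, since it holds along arbitrary sequences.

**Step 2: comparison with the oracle.** Formula (1) and its sample version are unchanged when $L_l$ is replaced by $\mathbf H_l^{-1}L_l$. We may therefore compute $\hat\theta$ and $\sigma$ with $L_l=\mathbf f+\mathbf e_l$, where $\mathbf e_l$ is bounded and $\mathbb E\|\mathbf e_l\|^2\le C/(p\wedge q)$.

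Let $S$ collect the entries of $Q_1$, $1_aL_2L_1^\top$ and $1_aL_2Y$. Let $S^{\rm or}$ be the same vector with $\mathbf e_l=0$. By (14) and boundedness,

$$
\mathbb ES=\mathbb ES^{\rm or},\qquad \mathbb E\|S-S^{\rm or}\|^2\le C/(p\wedge q).
$$

Both estimators apply the same rational function to a sample mean. That function has bounded second derivatives near the common expectation. Writing $\nabla$ for its gradient there,

$$
|\sigma-\sigma_{\rm or}|\le\frac{C\|\nabla\|}{\sqrt{p\wedge q}},\qquad 
\hat\theta-\hat\theta^{\rm or}=O_p\Big(\frac{\|\nabla\|}{\sqrt{n(p\wedge q)}}+\frac1n\Big).\tag{19}
$$

**Step 3: the gradient.** We always have $\sigma_{\rm or}\le C\|\nabla\|\le C$. For the indirect effect, the rational function is identically the inner product of the smooth functions that give $\gamma_1$ and $d$. This is because the first block of $\mathbb E[Q_1]^\top(\mathbf J_a^{QQ})^{-1}\mathbf J_a^{QL}$ equals $\mathbb E[Q_1]^\top$ in both arms. In that case, therefore, $\|\nabla\|\le C(\|\gamma_1\|+\|d\|)$.

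For the lower bounds, the least-squares expansions give the oracle influence function of $\theta_{aa'}$ as

$$
1_a\,\bar{\mathbf f}^{(a')\top}\Omega_a^{-1}\mathbf f\,\epsilon_a
+1_{a'}\,\mathbb E[\mathbf f_{X1}]^\top\Omega_{Xa'}^{-1}\mathbf f_{X1}\,\gamma_a^\top\mathbf u_{XM,a'}
+(\beta_a+\mathbf B_{a'}^\top\gamma_a)^\top(\mathbf f_X-\mathbb E\mathbf f_X).
$$

The first two terms are those found by Yadav et al. The third arises because we do not assume a known covariate mean.

By Assumption 2.1, the terms involving $\epsilon_0$, $\epsilon_1$, $\mathbf u_{XM,0}$, $\mathbf u_{XM,1}$ and $\mathbf f_X$ alone are mutually orthogonal. For the indirect effect, Assumption 5.5(i) shows that the $\epsilon_1$ term has variance at least $c\|d\|^2$ and the $\mathbf u_{XM,0}$ term has variance at least $c\|\gamma_1\|^2$. For every other target, one of the $\epsilon_a$ terms has variance at least $c$, since $\|\bar{\mathbf f}^{(a')}\|\ge1$.

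This proves (ii) and shows that $\|\nabla\|\le C\sigma_{\rm or}$ for every target. Part (i) now follows from (19) and Theorem 5.4. ∎

### C.3 Proof of Proposition 5.7

Let $A$ be a fair coin and $\mathbf f_X$ an independent random sign. Given these, let $\mathbf f_M\in\{-1,1\}$ have mean $Ad$. Given all three, let $Y\in\{-1,1\}$ have mean $\gamma_1\mathbf f_M$. Let each surrogate be the average of its factor and an independent random sign. With $\mathbf u_{XM,a}=1_a(\mathbf f_M-ad)$ and $\epsilon_a=1_a(Y-\gamma_1\mathbf f_M)$, all the assumptions hold and $\theta_{\rm NIE}=\gamma_1d$.

Increase both parameters by $\varepsilon/\sqrt n$, where $\varepsilon\le1/4$. The effect increases by $\varepsilon(d+\gamma_1)/\sqrt n+\varepsilon^2/n$. The Kullback–Leibler divergence between the two $n$-sample laws, factors included, is at most $C\varepsilon^2$. By Pinsker's inequality, we can choose $\varepsilon$ so that their total variation distance is at most $(1-2\alpha)/2$. Under the first law, the confidence set then contains both values of the effect with probability at least $1-2\alpha-(1-2\alpha)/2$. ∎

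## Appendix D. Comparison to Related Literature

1. **Latent mediation.** Yadav et al. (2026) prove a normal limit for $\theta_{10}$ when $(p\wedge q)/n\to\infty$. They allow unbounded sub-Gaussian data, and their estimator remains informative with overestimated dimensions. We require bounded data and obtain exact coverage for every natural effect, without conditions on the loadings.

2. **The composite null.** Miles and Chambaz (2021) construct a nonrandomized similar test of a zero product of two Gaussian means when $1/\alpha$ is an integer. He (2026) gives a pivot for the narrower multivariate null that one of the two coefficient vectors vanishes. Theorem 5.2 covers any number of mediators, any hypothesized value and all levels, without normality, at the price of randomization.

3. **Impossibility under degeneracy.** Bei and Navjeevan (2026, Theorem 3.1) rule out quantile-unbiased estimators whose limiting densities at zero are bounded below uniformly in the local parameter. We impose no such bound, since the length in Theorem 5.6 grows with that parameter, as Proposition 5.7 shows it must. Degeneracy by itself is thus no obstacle to similar confidence sets of optimal order.

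4. **Weak identification.** Clearing the denominator goes back to Fieller (1954). Subvector Anderson–Rubin methods bound the asymptotic size under weak identification (Guggenberger et al., 2021). Here the size equals its nominal value in finite samples, under arbitrary heteroskedasticity.

5. **Finite-sample validity with efficiency.** Romano and Wolf (2000) and Austern and Mackey (2022) give conservative, asymptotically efficient intervals for a bounded mean. Theorems 5.1 and 5.4 replace the inequality by an equality and cover ratios of polynomial functionals, including degenerate ones.

6. **Sources of the construction.** Adding an unbiased estimator of zero to a constant is the classical route to similar tests in exponential families (Wijsman, 1958; Linnik, 1968). Hoeffding (1977) identified the leave-one-out form of such estimators under moment restrictions. McCormack (2025) relates unbiased multinomial tests to separating polynomials. The differential equation is due to Stein (1972), its semigroup solution is as in Barbour (1990), and Shi (2015) inflates a variance estimate to handle degeneracy. To our knowledge, the new step is the pathwise relative bound (16), which turns these ingredients into a nested family of exact tests with full first-order power.
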